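# The Minimax Cost of a Channel State Change in Link Rate Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study link rate selection from ACK/NACK feedback over $T$ slots. The channel changes $M$ times among $Q$ unknown states, and the success probabilities of any two states differ by at least $\delta$ at each of $R$ rates. Tang, Hou, Wang and Song bounded the regret by $O((MT)^{\max(\alpha,1-\alpha)}\log MT)$ for coherence times of order at least $\delta^{-2}(MT)^\alpha\log MT$. We first remove the coherence condition and obtain logarithmic regret, with the rates learned once per state. We then determine the minimax cost of a change in terms of $\bar L=T/M$. For $\bar L\ge\delta^{-5}$, the minimax regret is $\Theta(\min\{\sqrt{QRT},Q^{1/3}T^{2/3}\}+M\delta^{-2}\log\bar L)$. For $\bar L<\delta^{-4}$ and long horizons, a change costs $\min\{\sqrt{Q\bar L},\sqrt{R\bar L},\bar L^{2/3},\bar L^{3/7}\delta^{-2/7}\}$ up to logarithmic factors. All upper bounds are attained by explicit algorithms.

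## I. Introduction

A transmitter without channel state information must choose its rate from past acknowledgments. In a fixed channel this is a stochastic bandit problem [2]. Under block fading, the transmitter must also react to changes whose times it does not know. Tang *et al.* [1] treat this problem by combining change detection with Thompson Sampling (CD-TS). Their main theorem gives regret $O((MT)^{\max(\alpha,1-\alpha)}\log MT)$ when the coherence time is at least $48\delta^{-2}(MT)^\alpha\log MT$ and $T,M,\delta$ are known.

General switching bandit algorithms attain $\tilde O(\sqrt{RMT})$ regret [3]–[5]. Success probabilities decrease with the rate, so the discretization used in posted pricing [6] also gives $\tilde O(M^{1/3}T^{2/3})$. When all arms change together, forced exploration can be avoided [7], [8]. In that setting Mukherjee and Maillard [7] obtain logarithmic regret under spacing conditions, without knowing the size of the changes. Their algorithms restart after each change, so their bounds sum over all arms and all changes.

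Recurrence has been studied for sparse adversarial bandits [9], for latent bandits with models learned offline [10], and through reuse of stored samples [11], [12]. The closest minimax result is that of Gafni, Iyengar and Zeevi [13]. They track a scalar mean that takes $Q$ separated values and obtain the rate $\sqrt{QT}+M/\delta$ up to logarithms. Their learner does not choose what to observe, so exploration plays no role.

In this work we prove three results in the model of [1].

- **Logarithmic regret with no coherence condition (Theorem 1).** Each change costs $O(\delta^{-2}\log T)$, whatever the number of rates and their gaps. The algorithm needs neither $M$ nor $T$, which answers a question raised in [1].
- **A smaller cost in faster fading (Theorem 2).** The ACK frequency of the current rate leaves only a short list of plausible states. Learning these lists and probing them gives the cost $\bar L^{3/7}\delta^{-2/7}$ per change.
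- **Matching lower bounds (Theorem 3).** They match up to universal constants for $\bar L\ge\delta^{-5}$. For all other $\bar L$ they match up to logarithms once $M\ge QR^2$.

For example, let $Q=R=1/\delta$ and $\bar L=\delta^{-3}$. The general bounds above give about $\delta^{-2}$ per change, and so does waiting until the change is visible at the current rate. The optimal long-run cost is $\delta^{-11/7}$ up to logarithms.

Section II gives the model. Sections III and IV present the two algorithms, Section V states the minimax theorem, and Section VI concludes. The proofs are in the appendices.

## II. Problem Formulation

The rates are normalized so that $0<r_1<\dots<r_R\le1$. The state sequence $h(1),\dots,h(T)$ is fixed in advance, takes at most $Q$ values, and changes at most $M$ times. We assume nothing about the spacing of the changes.

In slot $t$ the transmitter picks a rate index $i(t)$, possibly at random. It observes an independent outcome $X(t)\sim\mathrm{Bernoulli}(\theta_{h(t),i(t)})$ and earns $r_{i(t)}X(t)$. As in [1], the unknown probabilities satisfy
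$$\theta_{h,1}>\dots>\theta_{h,R},\qquad |\theta_{h,i}-\theta_{h',i}|\ge\delta\quad\text{for all }i\text{ and }h\ne h', \tag{1}$$
where $\delta\in(0,1]$ is known. In particular, there are at most $1+1/\delta$ states.

Let $i^*(h)$ maximize $r_i\theta_{h,i}$, and let $\Delta_{h,i}=r_{i^*(h)}\theta_{h,i^*(h)}-r_i\theta_{h,i}$ be the gap of rate $i$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\Delta_{h(t),i(t)}.$$

*Problem:* Determine
$$\mathcal R^*=\sup_{\text{sets of at most }R\text{ rates}}\ \inf_{\text{policies}}\ \sup_{\theta,\,h(\cdot)}\mathcal R_T,$$
where the policy may depend on the rates and on $T,M,Q,\delta$.

Throughout, $T\ge2$ and logarithms are natural. From here on, $O$, $\Omega$ and $\Theta$ hide only universal constants. We will use the following discretization from [6].

**Lemma 1.** For an integer $k\ge1$, let $\mathcal G_k$ contain the smallest rate in each interval $((j-1)/k,j/k]$ that contains a rate. Then $|\mathcal G_k|\le k$, and in every state some member of $\mathcal G_k$ has gap at most $1/k$.

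Indeed, if $r_g$ represents the interval containing $r_i$, then $r_g\theta_{h,g}\ge r_g\theta_{h,i}\ge r_i\theta_{h,i}-1/k$.

## III. Change Detection with State Recognition (CD-SR)

CD-TS discards its data at each alarm. CD-SR instead labels the current state by the ACK frequency of rate $r_1$ and keeps one learner for each label.

### A. Link Rate Selection

A learner will sometimes receive samples from the wrong state. We therefore use Tsallis-INF with losses $1-r_iX$, which has the following guarantee.

**Fact** (Zimmert and Seldin [14, Theorem 1]). Run Tsallis-INF on $R$ arms against an adaptive adversary with losses $\ell_{u,i}\in[0,1]$. Let $I_u$ be its choices, and let
$$\mathrm{Reg}_N=\max_i\mathbb E\sum_{u\le N}(\ell_{u,I_u}-\ell_{u,i}).$$
The algorithm does not use $N$, and $\mathrm{Reg}_N=O(\sqrt{RN})$. Suppose also that $\mathrm{Reg}_N\ge\mathbb E\sum_{u\le N}\Delta_{I_u}-\Gamma$, where $\Gamma\ge0$ and $\Delta\in[0,1]^R$ has a unique zero. Then
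$$\mathrm{Reg}_N=O\Big(\Gamma+\sum_{i:\Delta_i>0}\frac{\log(eN)}{\Delta_i}\Big).$$

### B. Change-Point Detection

Changes are detected on a *sentinel* rate, which plays the role of the monitoring rate in [1]. We draw it from the learner's own past choices, so it costs about as much as the learner does.

Closely spaced changes can produce a wrong label that the sentinel never exposes. We therefore recheck the label $y$ at random times. An *audit* sends $r_1$ until, after at least $u_0=\lceil48/\delta^2\rceil$ slots, the audit's ACK frequency is within $3\delta/8$ of $y$.

### C. Algorithm Design

Let $n=\lceil960\delta^{-2}\log T\rceil$. Time is divided into *rounds* of $3n$ slots, and consecutive rounds form *sessions*. Each label $y\in(\delta/4)\mathbb Z$ has its own copy of Tsallis-INF and its own sentinel $a_y$, initially $r_1$. The rounds with label $y$, counted across sessions, form phases $p=0,1,\dots$ of $2^p$ rounds.

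**Algorithm 1: round $s$ of a CD-SR session**

1. If $s=1$, send $r_1$ for $n$ slots. The label $y$ of the session is the multiple of $\delta/4$ nearest to the ACK frequency. If $s\ge2$, run an audit with probability $\min\{1,4/s\}$ and fill the rest of these $n$ slots with $a_y$. An audit is cut off when the session's audits have used $n$ slots in total.
2. Run learner $y$ for $n$ slots. It sees no other samples.
3. Send $a_y$ for $n$ slots, and let $x_s$ be the ACK frequency.
4. If a phase of $y$ has just ended, set $a_y$ to the rate played at a uniformly random step of learner $y$ in that phase.
5. End the session if (a) $|x_s-x_1|>\delta/4$, or (b) its audits have used $n$ slots, or (c) Step 4 changed the value of $a_y$.

### D. Regret Analysis

A label $y$ *fits* state $h$ if $|y-\theta_{h,1}|<\delta/2$. By (1), a label fits at most one state. At most four labels fit a given state. A complete round is *good* if the state is constant during it and its label fits that state. The next lemma is proved in Appendix A.

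**Lemma 2.** Let $Z$ count the complete rounds that are not good, $S$ the sessions, and $Y$ the occurrences of (c). Then
$$\mathbb EZ\le4M+O(1),\qquad \mathbb ES\le M+\mathbb EY+O(1).$$

This leads to our first theorem, proved in Appendix B.

**Theorem 1.** For any placement of the change points, CD-SR satisfies
$$\mathcal R_T=O\big(\sqrt{QRT}+(M+Q\log T)\,\delta^{-2}\log T\big). \tag{2}$$
Suppose $R\ge2$ and every state has a unique best rate, and let $\Delta_h=\min_{i\ne i^*(h)}\Delta_{h,i}$. Then also
$$\mathcal R_T=O\bigg(\Big[\frac M{\delta^2}+\sum_h\Big(\sum_{i\ne i^*(h)}\frac1{\Delta_{h,i}}+\frac{\log(2/\Delta_h)}{\delta^2}\Big)\Big]\log T\bigg). \tag{3}$$

CD-SR uses neither $M$ nor $Q$. Running it afresh on horizons $2^{2^j}$, $j=0,1,\dots$, preserves (3) without knowledge of $T$, because the logarithms of the horizons used sum to $O(\log T)$.

## IV. Improving Throughput in Faster Fading with List-Guided Probing (LGP)

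When changes are frequent, $\delta^{-2}$ slots per change is too expensive. A shorter measurement is still informative: by (1), knowing one success probability to accuracy $w$ leaves only $O(1+w/\delta)$ possible states. Their best rates are unknown, so LGP learns them with move-to-front lists [15]. It tests rates at several accuracies at once, an idea taken from [4].

The input is $\rho=2^{-J}\ge1/T$, with $J\ge1$ an integer. LGP uses only the rates in $\mathcal G_{1/\rho}$, whose number is $K\le\min\{R,1/\rho\}$. Set
$$\Lambda=\lceil5\log T\rceil,\qquad k=\big\lceil\min\{Q,R,1/\rho,\rho^{1/4}\delta^{-1/2}\}\big\rceil,\qquad H=\sum_{p=1}^K\frac1p,$$
$$w=\frac{\sqrt\rho}k,\quad W=\frac{\Lambda k^2}\rho,\quad C=\frac{\Lambda^4k}\rho,\quad m_j=\Lambda4^j,\quad n_j=\frac{\Lambda2^j}\rho .$$
Then $H,J\le\Lambda$, and $m_j\le n_j$ for $j\le J$. The grid $\mathcal G_k$ below is formed from the $K$ retained rates.

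Time is divided into *frames* $1,2,\dots$, each with slots $0,\dots,J$. Consecutive frames form *epochs*. Each epoch has a *leader* rate $a$, and the first leader is arbitrary. Every pair $(a,z)$ with $z\in\mathbb Z$ has an ordered list of the $K$ rates, initially in any order.

**Algorithm 2: one LGP frame**

1. *Select a list.* If the epoch has at least $W$ earlier frames, let $\hat\theta$ be the ACK frequency in slot 0 of the last $W$ frames, and set $z=\lfloor\hat\theta/w\rfloor$. Otherwise set $z=0$. The current list is $(a,z)$.
2. *Start duels.* For each level $j\in\{1,\dots,J\}$, start a duel if $n_j$ divides the frame index and level $j$ has no winner in this epoch. With probability $1/2$, its challenger is uniform on $\mathcal G_k$. Otherwise, position $p$ of the current list is chosen with probability $1/(pH)$.
3. *Transmit.* If level $j$ has a running duel, slot $j$ uses its challenger. All other slots use the leader.
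4. *Score.* Add the reward of slot $j$ minus that of slot 0 to the score of the level-$j$ duel, which starts at zero. The duel stops when its score is below $-\Lambda2^j$, or after $m_j$ frames. The challenger is a *winner* if it completes $m_j$ frames with score at least $2\Lambda2^j$.
5. *Replace the leader.* End the epoch if some level $j$ has a winner and the epoch has lasted at least $C2^j$ frames. The winner at the smallest such level becomes the leader, and running duels are cancelled. For each level used in the epoch, move its last challenger to the front of the list that was current when it was drawn.

Appendix C proves the following bound.

**Theorem 2.** For any placement of the change points, LGP satisfies
$$\mathcal R_T=O\Big(\rho T+\frac{\Lambda^6(M+1)k+\Lambda^4QK^2}{\rho}\Big). \tag{4}$$

With $k\approx\rho^{1/4}\delta^{-1/2}$, balancing $\rho T$ against $Mk/\rho$ gives $M^{4/7}T^{3/7}\delta^{-2/7}$. The next section shows that these exponents are optimal.

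## V. Minimax Regret

Let $\bar L=T/M$, and define
$$\psi=\begin{cases}\min\big\{\sqrt{Q\bar L},\ \sqrt{R\bar L},\ \bar L^{2/3},\ \bar L^{3/7}\delta^{-2/7}\big\},&\bar L<\delta^{-4},\\[3pt] \delta^{-2}\log(e\bar L\delta^4),&\bar L\ge\delta^{-4},\end{cases}$$
$$A=\min\{\sqrt{QRT},\,Q^{1/3}T^{2/3}\},\qquad A'=\min\{R\sqrt{QT},\,Q^{1/4}T^{3/4}\}.$$
Here $\psi$ is the cost of one change. The terms $A$ and $A'$ are learning costs and do not depend on $M$ or $\delta$. Our main theorem is proved in Appendices D and E.

**Theorem 3.** Let $\delta\le1/16$, $R\ge2$, $\bar L\ge3$ and $2\le Q\le\min\{M+1,1+1/\delta\}$.

1. $\mathcal R^*=\Omega(A+M\psi)$. This holds even for channels with coherence time at least $\bar L/6$.
2. If $\bar L\ge\delta^{-5}$, then $\mathcal R^*=\Theta(A+M\psi)$. If $\bar L\ge\delta^{-4}$, then $\mathcal R^*=O(A+M\psi\log^2\bar L)$.
3. If $\bar L<\delta^{-4}$, then $\mathcal R^*=O\big((A'+M\psi)\log^4(Q\bar L)\big)$.

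In part 3, $A'\le\sqrt{MT}\le M\psi$ as soon as $M\ge Q\min\{R^2,\bar L\}$. Hence, for every fixed admissible $(\bar L,Q,R,\delta)$, the optimal long-run throughput loss per slot is $\psi/\bar L$ up to a factor $O(\log^4(Q\bar L))$.

The upper bounds for the branches $\sqrt{R\bar L}$ and $\bar L^{2/3}$ already follow from [3], [6]. The branch $\sqrt{Q\bar L}$ is a long-term memory bound in the sense of [9]. The two branches containing $\delta$ measure the benefit of the separation assumed in [1].

## VI. Conclusions

For the channel model of [1], we removed the coherence condition, obtained logarithmic regret without knowledge of $M$ or $T$, and determined the long-run cost of a state change up to logarithms. For $\bar L\ge\delta^{-4}$, detecting each change and recognizing the new state is nearly optimal. Well below this threshold, probing a learned list of rates does better.

Some questions remain. For $\bar L<\delta^{-4}$ and $M<Q\min\{R^2,\bar L\}$, our bounds can differ polynomially because $A'$ can exceed $A$. Both algorithms use $\delta$, and LGP is also tuned with $T$, $M$ and $Q$. The constants are not optimized, and we report no simulations.

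## Appendix A: Proof of Lemma 2

Call a complete round *pure* if its state is constant. At most $M$ complete rounds are impure. Let $\mathcal E$ be the event that, in every pure round, the frequency in Step 3 is within $\delta/8$ of its mean, and so is the frequency in Step 1 when $s=1$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le4Te^{-n\delta^2/32}=O(1/T)$. Thus $\mathcal E^c$ adds $O(1)$ to any expected count of rounds.

*Rounds that are not good.* Call a pure round a *misfit* if its label does not fit its state. There are three kinds.

The first kind has $s=1$. None occurs on $\mathcal E$, where $|y-\theta_{h,1}|\le\delta/4$.

The second kind comes after a good round $s'$ of the same session. The two rounds have different states and the same sentinel, so $|x_s-x_{s'}|\ge3\delta/4$ on $\mathcal E$. The session survived round $s'$, so $|x_{s'}-x_1|\le\delta/4$. Rule (a) therefore ends it at round $s$. Each such session contains a change, so on $\mathcal E$ there are at most $M$ misfits of this kind.

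The third kind has $s\ge2$ and no earlier good round in its session. Given the state sequence, this is determined before the round starts. An audit in this round can pass only if its frequency deviates by at least $\delta/8$ toward $y$ at some sample size $u\ge u_0$. Ville's inequality, applied to Hoeffding's exponential supermartingale, bounds this probability by $e^{-u_0\delta^2/32}<1/4$. So the session ends with conditional probability at least $\frac34\min\{1,4/s\}$.

After each round, let $V$ be the number of rounds in the current session if that session continues and has had no good round. Otherwise let $V=0$. In a misfit of the third kind, the expected increment of $V$ is at most
$$1-\tfrac34\min\{s,4\}\le-\tfrac12 .$$
In an impure round or a misfit of the first kind, $V$ increases by at most one. In all other rounds it does not increase. Since $V$ starts at zero and is nonnegative, the expected number of misfits of the third kind is at most $2M+O(1)$. Adding the counts gives $\mathbb EZ\le4M+O(1)$.

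*Sessions.* At most $M$ sessions contain a change, $Y$ end by (c), and one is the last. On $\mathcal E$, a session without a change cannot end by (a). It remains to treat (b).

Condition on a pure first round with $|y-\theta_{h,1}|\le\delta/4$, and consider uncapped audits in a channel frozen at state $h$. An audit lasts more than $u\ge u_0$ slots with probability at most $2e^{-u\delta^2/32}$. Let $\xi$ be its length times $\delta^2/64$. Then $\Pr(\xi>x)\le3e^{-2x}$ for $x\ge1$, so $\mathbb Ee^\xi\le e+3/e<4$. By independence and Markov's inequality, the audits use $n$ slots with probability at most
$$e^{-n\delta^2/64}\prod_{s=2}^T(1+12/s)\le T^{-15}\,T^{12}=T^{-3}.$$
Summing over at most $T$ sessions completes the proof. ∎

## Appendix B: Proof of Theorem 1

We charge the final incomplete round $3n$ and consider only complete rounds. For a label $y$ that fits a state $h$, let $G_y$ be the sum of $\Delta_{h,i}$ over all rates $i$ played by learner $y$. Let $G_{y,p}$ be the part from phase $p$.

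Given a completed phase $p$, the next sentinel has expected gap $G_{y,p}/(2^pn)$ in state $h$. It is used in at most $2n\cdot2^{p+1}$ slots, so its expected regret in good rounds is at most $4\mathbb EG_{y,p}$. Labelling, audits and phase-0 sentinels use at most $3n$ slots per session. Hence
$$\mathcal R_T\le5\sum_y\mathbb EG_y+3n(\mathbb EZ+\mathbb ES+1), \tag{5}$$
where the sum runs over the at most $4Q$ labels that fit a visited state.

Let $T_h$ be the number of slots in state $h$, and let $C_y$ count the steps that learner $y$ takes in states other than $h$. Then $\sum_yC_y\le nZ$, and learner $y$ takes at most $T_h+C_y$ steps. Make its run exactly $T_h$ steps long, by truncating it or by appending fictitious steps in state $h$. The gap sum $\tilde G_y$ of this run satisfies $G_y\le\tilde G_y+C_y$.

For this learner, the channel and the rest of CD-SR form an adaptive adversary. Comparison with the arm $i^*(h)$ gives $\mathrm{Reg}_{T_h}\ge\mathbb E\tilde G_y-2\mathbb EC_y$. The Fact therefore yields
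$$\mathbb EG_y=O\big(\sqrt{RT_h}+\mathbb EC_y\big),\qquad \mathbb EG_y=O\Big(\sum_{i\ne i^*(h)}\frac{\log T}{\Delta_{h,i}}+\mathbb EC_y\Big), \tag{6}$$
the second when the best rate is unique.

Labels that fit no visited state contribute at most $Z$ to $Y$. Every other label has $O(\log T)$ phases, so $Y\le Z+O(Q\log T)$. Now (5), (6), Lemma 2 and $\sum_h\sqrt{T_h}\le\sqrt{QT}$ give (2).

For (3), note that (c) requires one of two consecutive sentinels to be suboptimal for $h$. The initial sentinel and those drawn from phases with $2^p<1/\Delta_h$ number at most $2+\log_2(1/\Delta_h)$. Among the others, the expected number of suboptimal sentinels is at most
$$\sum_{p:\,2^p\ge1/\Delta_h}\frac{\mathbb EG_{y,p}}{2^pn\Delta_h}\le\frac{\mathbb EG_y}n .$$
Label $y$ therefore contributes $O(n\log(2/\Delta_h)+\mathbb EG_y)$ to $n\mathbb EY$. Using this in Lemma 2 and (5), together with (6), gives (3). ∎

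## Appendix C: Proof of Theorem 2

By Lemma 1, restricting the rates costs at most $\rho T$. In this appendix, gaps and best rates refer to the retained set.

Let $F=\lfloor T/(J+1)\rfloor$, and consider the $F$ complete frames. A frame is *mixed* if the state changes within it. Let $G$ be the sum of the leader's gap over unmixed frames, and let $N$ be the number of epochs.

*Step 1: reduction to $G$.* In an unmixed frame, a challenger's gap equals the leader's gap minus the expected score increment. In a mixed frame, it is at most 2 minus that expected increment. The final score of a level-$j$ duel is at least $-\Lambda2^j-1$, and there are at most $F/n_j$ such duels. The sum of all final scores is therefore at least $-2\rho FJ\ge-2\rho T$. Taking expectations,
$$\mathcal R_T\le3\rho T+(J+1)(\mathbb EG+2M+1). \tag{7}$$

*Step 2: concentration.* Generate the outcomes of all rates in all slots in advance. Let $\mathcal E$ be the event that both of the following hold.

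- The score of every level-$j$ duel stays within $\Lambda2^j$ of the sum of its conditional expected increments.
- For every rate and every $W$ consecutive frames in one state, the slot-0 outcomes average to within $w$ of their mean.

By the maximal Azuma–Hoeffding inequality, a given duel violates the first condition with probability at most $2e^{-\Lambda}$. A given rate and window violate the second with probability at most $2e^{-2\Lambda}$. Hence $\Pr(\mathcal E^c)\le4T^{-4}$.

Consider a level-$j$ duel in a constant state, and let $\gamma$ be the challenger's mean reward minus the leader's. On $\mathcal E$, a win implies $\gamma\ge2^{-j}$. Conversely, if $\gamma\ge3\cdot2^{-j}$, the challenger wins unless the epoch ends first.

*Step 3: pieces.* A *piece* is a maximal run of consecutive unmixed frames in one state and one epoch. There are at most $N+M$ pieces. Those in which the leader's gap $\Delta$ is at most $6\rho$ contribute at most $6\rho F$ to $G$.

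For any other piece, choose the level $j\le J$ with $6\cdot2^{-j}\le\Delta<12\cdot2^{-j}$. If $\Delta>2/k$, the piece is *coarse* and its *goal* is the best member of $\mathcal G_k$. Otherwise it is *fine* and its goal is $i^*(h)$. In both cases the goal beats the leader by at least $\Delta/2\ge3\cdot2^{-j}$.

A level-$j$ duel that starts in this piece is *counted* if the state is constant for $m_j$ complete frames from its start. For a fine piece, we also require the preceding $W$ frames to lie in the piece. Whether a duel is counted is determined before its challenger is drawn.

Suppose the piece has $\ell$ frames and $D$ counted duels. Delete its last $m_j+C2^j$ frames and, if it is fine, its first $W$ frames. At the start of a remaining frame, level $j$ has no winner, since otherwise the epoch would last at most $C2^j$ frames. So every remaining multiple of $n_j$ starts a counted duel, and
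$$\ell\le n_j(D+1)+m_j+C2^j+W\,\mathbf 1\{\text{fine}\}.$$
Multiplying by $\Delta$ gives
$$\ell\Delta\le\frac{12\Lambda}\rho D+38C. \tag{8}$$

*Step 4: the number of counted duels.* A counted duel is a *hit* if its challenger is the goal. Give the duel weight $v=2k$ in a coarse piece. In a fine piece, give it weight $v=2Hp$, where $p$ is the goal's position in the current list. A hit has conditional probability at least $1/v$, so
$$\mathbb E\sum_{\text{pieces}}D\le\mathbb E\sum_{\text{hits}}v. \tag{9}$$
The event $\mathcal E^c$ contributes $O(1)$ to the right side. On $\mathcal E$, Step 2 shows that a hit is the last duel of its level in its epoch. There is thus at most one hit per piece, and there are at most $J$ per epoch. In particular, coarse hits have total weight at most $2k(N+M)$.

Call $i^*(h)$ a *target* of list $(a,z)$ if $\theta_{h,a}\in[(z-1)w,(z+2)w)$. On $\mathcal E$, every fine hit draws a target of the current list. Each pair $(h,a)$ qualifies for three values of $z$, so there are at most $3QK$ list–target pairs.

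If a fine piece exists, then $k<1/\rho$, and hence $k\ge\min\{Q,R,\rho^{1/4}\delta^{-1/2}\}$. By (1), the number of targets of any list is then at most
$$\min\{Q,R,1+3w/\delta\}\le4k.$$

Fix a list–target pair, and consider the epochs in which it has a fine hit. Lists do not change within an epoch. In the first such epoch, the target's position is at most $K$. At the end of each such epoch, the target is moved to the front. Its position in the next such epoch is therefore at most the number of moves made in that list in between, including its own.

These positions sum to at most $K$ plus the total number of moves in the list. All lists together receive at most $JN$ moves, and an epoch has at most $J$ hits. The positions of all fine hits therefore sum to at most $J(3QK^2+4kJN)$.

Combining this with (8), (9) and $H,J\le\Lambda$, we obtain
$$\mathbb EG\le6\rho F+158C(\mathbb EN+M)+O\big(\Lambda^3QK^2/\rho\big). \tag{10}$$
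Here $158=38+24+96$, where the three terms come from (8), coarse hits and fine hits.

*Step 5: the number of epochs.* An epoch is *regular* if it is not the last and the state is constant from its first slot through the first slot of the next epoch. At most $M+1$ epochs are irregular. The regular ones form at most $M+1$ runs of consecutive epochs, each run in a single state.

Work on $\mathcal E$. Consider a regular epoch of $\ell$ frames with leader gap $\Delta$, ended by a level-$j$ winner. Then $\Delta\ge2^{-j}\ge\rho$, and the next leader has gap at most $\Delta-2^{-j}\le\Delta-C/\ell$. If $\ell\Delta\le320C$, the gap is therefore multiplied by at most $1-1/320$. This happens at most $1+320J$ times per run. The other regular epochs number at most $G/(320C)$. Hence
$$\mathbb EN\le(M+1)(2+320J)+\frac{\mathbb EG}{320C}+O(1).$$

Substitute this into (10). Since $158/320<1/2$,
$$\mathbb EG=O\big(\rho F+CJ(M+1)+\Lambda^3QK^2/\rho\big),$$
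and (7) gives (4). ∎

## Appendix D: Proof of the Upper Bounds in Theorem 3

Let $T'=\min\{T,\lceil Q\bar L^3\rceil\}$. We tune the algorithms for horizon $T'$ and restart them every $T'$ slots. There are at most $2T/T'\le2M$ periods.

*Part 2.* Here $Q\le1+1/\delta\le\bar L$, so $\log T'=O(\log\bar L)$. Let $k=\lceil(T'/Q)^{1/3}\rceil$. Run CD-SR, restricted to $\mathcal G_k$ if $R>k$. By (2) and Lemma 1, the changes cost $O(M\delta^{-2}\log\bar L)$ in total. Each period costs a further
$$O\big(\min\{\sqrt{QRT'},Q^{1/3}T'^{2/3}\}+Q\delta^{-2}\log^2\bar L\big).$$
If $T'<T$, this is $O(T'/\bar L)$, which sums to $O(M)$ over the periods. In either case,
$$\mathcal R_T=O\big(A+M\delta^{-2}\log\bar L+Q\delta^{-2}\log^2\bar L\big).$$
Since $Q\le2M$, this proves the claim for $\bar L\ge\delta^{-4}$.

If $\bar L\ge\delta^{-5}$, then $\log\bar L\le5\log(\bar L\delta^4)$. Moreover,
$$Q\delta^{-2}\log^2\bar L\le Q\bar L^{2/5}\log^2\bar L=O(Q\sqrt{\bar L})=O(\sqrt{QT})=O(A).$$
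Thus $\mathcal R_T=O(A+M\psi)$.

*Part 3.* Write $\psi=\sqrt{\kappa\bar L}$, where
$$\kappa=\min\{Q,R,\bar L^{1/3},(\bar L\delta^4)^{-1/7}\}\ge1. \tag{11}$$
Put $\rho_1=\sqrt{\kappa/\bar L}$ and $\rho_2=\min\{R\sqrt{Q/T'},(Q/T')^{1/4}\}$. Let $\rho$ be the smallest power of two that is at least $\Lambda^4\max\{\rho_1,\rho_2\}$. Then $\rho\ge1/T'$. We claim that regret $O(\rho T)$ is achievable. This is trivial if $\rho\ge1$. Otherwise run LGP.

Checking each of the four cases in (11) gives $\min\{Q,R,1/\rho_1,\rho_1^{1/4}\delta^{-1/2}\}\le\kappa$. Hence $k\le2\kappa(\rho/\rho_1)^{1/4}$. Since $M\kappa=\rho_1^2T$,
$$\Lambda^6Mk/\rho\le2\Lambda^6(\rho_1/\rho)^{7/4}\rho T\le2\rho T.$$
Also, $K\le\min\{R,1/\rho_2\}$ gives $QK^2\le\rho_2^2T'$, so $\Lambda^4QK^2/\rho\le\rho T'$. Summing (4) over the periods proves the claim.

Finally, $\rho_1T=M\psi$ and $\Lambda=O(\log(Q\bar L))$. If $T'=T$, then $\rho_2T=A'$. Otherwise $\rho_2\le\bar L^{-3/4}\le\rho_1$. ∎

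## Appendix E: Proof of the Lower Bound in Theorem 3

We combine the equal-revenue construction of [6] with change-of-measure arguments for a change at an unknown time [16], [17]. The additional constraint is that (1) must hold at every rate.

For $1\le k\le R-1$, use $k+1$ rates indexed by $i=0,\dots,k$, with
$$\bar\theta_i=\frac12-\frac i{4k},\qquad r_i=\frac1{4\bar\theta_i}\in[\tfrac12,1].$$
All success probabilities below lie in $[1/4,3/4]$. On this interval the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$. It suffices to prove $\Omega(A)$ and $\Omega(M\psi)$ separately.

### 1) Learning the states

Set
$$Q'=\min\{Q,1+\lfloor1/(32\delta)\rfloor\}\ge Q/34,\qquad m=\lfloor T/Q'\rfloor,\qquad k=\min\{R-1,\lfloor m^{1/3}\rfloor\}.$$
Let $\epsilon_0=\sqrt{k/m}/16$, so that $\epsilon_0\le1/(16k)$. If $\epsilon_0\le\delta$, put $\beta=\epsilon_0/\delta$. Otherwise let $\beta$ be the largest odd integer not exceeding $\epsilon_0/\delta$. Then $\epsilon=\beta\delta\in[\epsilon_0/3,\epsilon_0]$.

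Draw independent uniform rate indices $j_0,\dots,j_{Q'-1}$, and define
$$\theta_{q,i}=\bar\theta_i\big(1+4\delta(2q+\beta\mathbf 1\{i=j_q\})\big).$$
At a fixed rate $i$, the numbers $2q+\beta\mathbf 1\{i=j_q\}$ are at least one apart, so the states are $\delta$-separated. The increase at $j_q$ is at most $2\epsilon<1/(4k)$, so monotonicity holds. In state $q$, every rate other than $j_q$ has gap $\epsilon$.

Visit each state for $m\ge\bar L/6$ slots, and let the last state persist. Condition on the history before visit $q$, and compare with the law that has no increase at $j_q$. Averaged over $j_q$, the divergence is at most $\frac{64}3\epsilon^2m/(k+1)\le1/12$. By Pinsker's inequality, the expected fraction of the visit spent on $j_q$ is at most $\frac1{k+1}+\sqrt{1/24}<\frac34$. The total regret is at least $Q'\epsilon m/4=\Omega(A)$.

### 2) A family of hidden changes

Suppose $k+1\le\min\{Q,R\}$ and $k^2\delta\le1/16$. Now put $\epsilon=1/(32k)$, so that $k\delta\le2\epsilon$. For $j=1,\dots,k$, define
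$$\theta_{0,i}=\bar\theta_i+\epsilon\mathbf 1\{i=0\},\qquad\theta_{j,i}=\theta_{0,i}+j\delta+4\epsilon\mathbf 1\{i=j\}.$$
Monotonicity holds because consecutive $\bar\theta_i$ differ by $8\epsilon$. Separation holds because the offsets $j\delta$ are $\delta$ apart and $j\delta+4\epsilon\ge(k+1)\delta$. In state 0, every rate $i\ge1$ has gap $\epsilon/2$. In state $j$, every rate $i\ne j$ has gap at least $\epsilon$.

Let $\ell=\lfloor\bar L/3\rfloor\ge\bar L/6$. Use $\lceil M/2\rceil$ independent periods of $3\ell$ slots, after which the last state persists. Given an integer $1\le D\le\ell$, mark $U=\lfloor\ell/D\rfloor\ge\bar L/(12D)$ disjoint windows of length $D$ in the middle third of each period.

Each period starts in state 0, and with probability $1/2$ it stays there. Otherwise a window $u$ and a state $j\ge1$ are drawn uniformly. The channel is then in state $j$ from the start of window $u$ to the end of the period. There are at most $M$ changes, and each stationary stretch lasts at least $\ell$ slots.

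Fix a period and condition on the earlier history. Let $P_0$ and $P_{u,j}$ be the corresponding laws. Let $N_{u,j}$ count the uses of rate $j$ in window $u$, and let $\bar N$ be the average of $\mathbb E_0N_{u,j}$ over $(u,j)$. The expected regret in the period is at least
$$\frac\epsilon4Uk\bar N+\frac{\epsilon D}4\operatorname*{avg}_{u,j}P_{u,j}(N_{u,j}\le D/2). \tag{12}$$
It remains to make (12) of order at least $\psi$.

### 3) The case $\bar L<\delta^{-4}$

With $\kappa$ from (11), take
$$k=\max\{1,\lfloor\kappa/4\rfloor\}\in[\kappa/8,\kappa],\qquad D=\lceil k^{3/2}\bar L^{1/2}/256\rceil.$$
Then $k+1\le\min\{Q,R\}$. Multiplying $\kappa^3\le\bar L$ by $\kappa^7\le(\bar L\delta^4)^{-1}$ gives $\kappa^{10}\delta^4\le1$. Together with $\delta\le1/16$, this yields $k^2\delta\le1/16$. The same two bounds on $\kappa$ give
$$k^2/256\le D\le\ell,\qquad Dk^2\delta^2\le1/128.$$

If $\bar N>k^2/2048$, the first term of (12) is $\Omega(k^2\bar L/D)=\Omega(\sqrt{k\bar L})$.

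Otherwise, restrict both laws to the observations through window $u$. States 0 and $j$ differ by at most $6\epsilon$ at rate $j$ and by at most $k\delta$ elsewhere. Hence
$$\operatorname*{avg}_{u,j}\mathrm{KL}(P_0\|P_{u,j})\le\tfrac{16}3\big(Dk^2\delta^2+36\epsilon^2\bar N\big)\le\tfrac18 .$$
By Markov's inequality, $\operatorname{avg}P_0(N_{u,j}>D/2)\le2\bar N/D\le1/4$. Pinsker's inequality then gives $\operatorname{avg}P_{u,j}(N_{u,j}\le D/2)\ge1/2$. The second term of (12) is thus $\Omega(D/k)=\Omega(\sqrt{k\bar L})$.

In both cases (12) is $\Omega(\psi)$.

### 4) The case $\bar L\ge\delta^{-4}$

Let $x=\bar L\delta^4\ge1$, $k=1$ and $D=\lfloor\delta^{-2}\log(ex)/32\rfloor$. Then $8\le D\le\ell$. Let $p$ and $q$ be the averages over $u$ of $P_0(N_{u,1}\ge1)$ and $P_{u,1}(N_{u,1}\ge1)$, respectively.

Stop observing when rate 1 is first selected in window $u$, before its outcome is seen, or when that window ends. Up to this time the two laws differ only through at most $D$ outcomes of rate 0, each shifted by $\delta$. Data processing and convexity give
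$$q\log(1/p)-\log2\le\mathrm{kl}(q,p)\le\tfrac{16}3D\delta^2\le\tfrac16\log(ex).$$

If $p\le\frac14(ex)^{-1/3}$, then $q\le1/2$, and the second term of (12) is $\Omega(D)=\Omega(\psi)$. Otherwise, since $\bar N\ge p$, the first term is
$$\Omega\big(\bar Lx^{-1/3}/D\big)=\Omega\big(\delta^{-2}x^{2/3}/\log(ex)\big)=\Omega(\psi).$$

Summing over the periods gives $\Omega(M\psi)$ in both regimes. ∎
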